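# Estimation and Testing in Non-Gaussian SVARMA Models with Nearly as Many Lags as Observations

Claude

*Autonomous unpublished manuscript*

**Proposed running head:** Non-Gaussian SVARMA Models of Unknown Order

## Abstract

This paper asks how much must be known about the lag orders of a structural vector autoregressive moving average (SVARMA) model with independent non-Gaussian shocks before its impulse responses can be estimated and identifying restrictions tested. For $T$ observations, we construct one estimator that is root-$T$ consistent and asymptotically normal uniformly over all well-conditioned models with exponentially tailed shocks and orders up to $T/(\log T)^A$, where $A$ is a constant. Invertibility, sparsity and a common rate of decay are not assumed. The threshold is sharp up to the logarithmic factor: at order $T$, a model that satisfies a zero restriction and one that violates it can generate the same sample distribution. With no bound on the orders, restrictions remain testable against low-order alternatives if the shocks are leptokurtic. The optimal rate is then $T^{-1/4}$.

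Keywords: SVARMA models, non-Gaussianity, lag truncation, non-fundamentalness, uniform inference

JEL classification: C12, C14, C32

## 1 Introduction

Lanne et al. (2017) and Gouriéroux et al. (2017) proved that independence and non-Gaussianity determine the shocks of a structural vector autoregression, apart from their order and scale. Funovits (2019) extended this to stable and invertible SVARMA models and studied a local maximum likelihood estimator. He gives two arguments for the model. Restrictions that are usually imposed can be tested, and the moving average part avoids the truncation error documented by Ravenna (2007) and Poskitt and Yao (2017).

Both arguments presuppose that the orders $(p,q)$ are known and small. Otherwise the truncation error returns, and a rejected restriction may only signal omitted lags. This article determines how far that presupposition can be relaxed. There are three results.

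1. For orders up to $T/(\log T)^A$, structural impulse responses can be estimated at the rate $T^{-1/2}$, with a normal limit and without selecting an order. The number of non-invertible roots is recovered exactly (Theorem 2).
2. Once order $T$ is admitted, neither the impact matrix nor invertibility can be determined with uniform consistency (Theorem 3).
3. For leptokurtic shocks there are confidence sets that are valid in finite samples for all orders at once. At low-order invertible models they shrink at the rate $T^{-1/4}$, which cannot be improved (Theorem 4). For Gaussian shocks they cannot shrink, even under a correct recursive ordering.

The theory for possibly non-invertible SVARMA models in Gouriéroux et al. (2020), Velasco (2023) and Funovits (2024) keeps the orders fixed. So does the recent reduced-form analysis of Paulin and Elvira (2026). Lii and Rosenblatt (1982) estimate a fixed scalar transfer function consistently from higher-order spectra.

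For invertible systems, the sieve theory of Lewis and Reinsel (1985) requires $p^3/T\to0$. Montiel Olea et al. (2024) show that local projections tolerate an omitted moving average component of size $T^{-\zeta}$, $\zeta>1/4$. Root-$T$ estimation in dimension close to the sample size is known for smooth functionals of a covariance matrix under independent Gaussian sampling (Koltchinskii, 2021). In static independent component analysis, low-degree polynomial algorithms need a sample size about quadratic in the dimension (Auddy and Yuan, 2023). We know of no earlier root-$T$ result for non-invertible systems with unrestricted coefficients and growing orders.

The difficulty is that a filter with nearly $T$ free coefficients recovers a shock with an error variance that may vanish only logarithmically. The usual requirement that nuisance parameters converge faster than $T^{-1/4}$ is out of reach. However, higher cumulants are almost unaffected by an error that is spread thinly over many independent shocks, even if its variance is not small. We construct a filter whose error has this form. A polynomial in the recovered shock then serves as an instrument in a local projection.

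Several ingredients are borrowed. Eigenvectors of cumulant matrices were used by Cardoso (1989), and the population version of our iteration is due to Shalvi and Weinstein (1993). We estimate cumulants with the formula of Good (1975), and invert a covariance operator from independent estimates as in Agarwal et al. (2017). The lower bounds use distant echoes of a shock, as do Bickel and Bühlmann (1997).

Section 2 sets out the model. Section 3 recovers the shocks, Section 4 treats estimation, and Section 5 applies the results to identifying restrictions. The probability bounds are proved in the Appendix.

The symbol $z$ denotes a complex number or the lag operator, and a prime denotes transposition. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(T^{-D})$ for every $D$. All order symbols and limits are uniform over the models under discussion.

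## 2 Model

We observe $y_1,\dots,y_T$ from the stationary solution of the $n$-dimensional system
$$a(z)y_t=b(z)B\varepsilon_t, \tag{1}$$
where $a(z)$ and $b(z)$ are real matrix polynomials of degrees at most $p$ and $q$, with $a(0)=b(0)=I_n$. The transfer function is
$$k(z)=a(z)^{-1}b(z)B=\sum_{h\ge0}k_hz^h,$$
and $k_{h,j}$ denotes column $j$ of $k_h$. The dimension $n$ and a constant $C\ge2$ are fixed.

**Assumption 1.** The $\varepsilon_{j,t}$ are independent across $j$ and $t$, and their distribution does not depend on $t$. They have mean zero and variance one, and $\|\varepsilon_{j,t}\|_{L^r}\le Cr$ for all $r\ge2$.

**Assumption 2.** We have $\det a(z)\ne0$ for $|z|\le1$. On $|z|=1$, the matrices $a(z)$, $a(z)^{-1}$, $k(z)$ and $k(z)^{-1}$ exist and have norm at most $C$. Moreover, $\|B^{-1}\|\le C$.

Let $\mathcal P(N)$ be the set of models that satisfy both assumptions and have $p,q\le N$. The zeros of $\det b(z)$ may lie on either side of the unit circle. A model is *invertible* if none lies inside. We need neither coprimeness nor a rank condition on the highest coefficients.

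Fix an even integer $\nu\ge4$ and let $\kappa_j$ be the cumulant of order $\nu$ of $\varepsilon_{j,t}$. For $\nu=4$ this is the excess kurtosis. Shock $j$ is called *detectable* if $|\kappa_j|\ge1/C$. The other shocks may be Gaussian.

Every non-Gaussian shock satisfying Assumption 1 is detectable for some $\nu$ and $C$. Indeed, if all even cumulants beyond the second vanished, the difference of two independent copies would have Gaussian moments and hence be Gaussian. By Cramér's decomposition theorem, the shock would then be Gaussian too.

The parameters of interest are the responses to shock $j$, scaled to have unit impact on variable $i$:
$$\Theta_h=k_{h,j}/B_{ij},\qquad h\ge0.$$
Here $i$ is any index with $|B_{ij}|\ge1/(nC)$. Such an index exists because the columns of $B$ have length at least $1/C$.

## 3 Identification of the Shocks from a Finite Sample

We first locate the shocks roughly and then spread the remaining error. Both steps together use a vanishing fraction of the sample. Put
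$$\ell=\lceil(\log T)^2\rceil,\quad N=\lfloor T/(\log T)^A\rfloor,\quad Q=\ell N,\quad L=2\ell^2Q,$$
$$m=\lfloor T/\ell^3\rfloor,\qquad \delta=\ell^{A_0}T^{-1/2}.$$
The constant $A_0\ge2\nu$ comes from Lemma 1 below, and $A=4A_0+11$. For large $T$, we have $L\le m$ and $\delta\sqrt L\le1/\ell$. Throughout Sections 3 and 4 the model lies in $\mathcal P(N)$.

### 3.1 Filters and Cumulants

Let $\bar y_t=\sum_{h\le Q}k_h\varepsilon_{t-h}$. By Lemma A1, for each fixed $D$ we have w.h.p. $\max_{1\le t\le T}|y_t-\bar y_t|\le T^{-D}$, and also $\max_{1\le t\le T}|y_t|\le T$. Every sample moment below is a polynomial of bounded degree in the data with polynomially many terms. Replacing $y$ by $\bar y$ therefore changes it by $O(T^{-2})$, simultaneously for all filters of bounded norm. All statistics are computed from $y$, but in bounding their errors we treat them as computed from $\bar y$.

Let $\mathcal H$ be the space of square-summable sequences $x=(x_s)_{s\in\mathbb Z}$ in $\mathbb R^n$. Coordinates are indexed by $\omega=(j,s)$, with unit vectors $e_\omega$, and we set $\kappa_\omega=\kappa_j$. Products and powers of sequences are taken coordinatewise. Besides $\|x\|_1$, $\|x\|_2$ and $\|x\|_\infty$, we use the *gain*
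$$\|x\|_*=\sup_{|z|=1}\Big|\sum_sx_sz^{-s}\Big|,\qquad \|x\|_2\le\|x\|_*\le\|x\|_1 .$$
A convolution operator $F$ satisfies $\|Fx\|_*\le\|F\|\,\|x\|_*$. The *radius* of $x$ is the largest $|s|$ with $x_s\ne0$. We write $x[y]_t=\sum_sx_s'y_{t+s}$.

Let $K$ be convolution with $k_0,\dots,k_Q$, and let $K^*$ be its adjoint. For large $T$, both $\|K\|$ and $\|K^{-1}\|$ are at most $2C$. We have $x[\bar y]_t=\phi[\varepsilon]_t$, where $\phi=K^*x$ collects the loadings on the shocks. Define
$$\Gamma=KK^*,\qquad g(x)=K(\kappa\phi^{\nu-1}),\qquad M(x)=K\operatorname{diag}(\kappa\phi^{\nu-2})K^*. \tag{2}$$
Thus $\Gamma$ is the covariance operator of $\bar y$. The entries of $g(x)$ and $M(x)$ are the joint cumulants of order $\nu$ of copies of $x[\bar y]_0$ with one and two coordinates of $\bar y$, respectively.

A *block* consists of $m+2L$ consecutive observations, and sums over a block run over its middle $m$ dates. Blocks are used in chronological order, with $Q$ dates omitted between them. Since $y$ is causal, anything computed from earlier blocks is independent of $\bar y$ on later blocks. By conditioning, it may be treated as deterministic.

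From one block we compute the self-adjoint convolution operator $\hat\Gamma$. Its coefficient at lag $s$ is $m^{-1}\sum_ty_{t+s}y_t'$ for $0\le s\le Q$, the transpose of this at lag $-s$, and zero at all other lags.

From $\nu$ blocks $y^{(1)},\dots,y^{(\nu)}$, given a common time index, we form the complex series
$$Z_t=\sum_{l=1}^\nu \exp(2\pi\sqrt{-1}\,l/\nu)\,y^{(l)}_t .$$
For $x$ of radius $R\le L-Q$, let $\mathbf Z_t=(Z_{t+s})_{|s|\le R+Q}$, extended by zeros, and put
$$\hat g(x)=\frac1{\nu m}\operatorname{Re}\sum_tx[Z]_t^{\nu-1}\mathbf Z_t,\qquad \hat M(x)=\frac1{\nu m}\operatorname{Re}\sum_tx[Z]_t^{\nu-2}\mathbf Z_t\mathbf Z_t' .$$

**Lemma 1.** *There is an $A_0$, depending only on $\nu$, with the following property. Let $u$ and $x$ be deterministic, with $\|u\|_*\le1$, $\|x\|_2=1$, and $x$ of radius at most $L-Q$. Then w.h.p., with failure probabilities uniform in $u$ and $x$:*

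1. *$|\langle u,(\hat\Gamma-\Gamma)x\rangle|\le\delta$ and $|\langle u,\hat g(x)-g(x)\rangle|\le\delta$;*
2. *$\|\hat\Gamma-\Gamma\|$, $\|\hat g(x)-g(x)\|_2$ and $\|\hat M(x)-M(x)\|$ are at most $1/\ell$, and $\|\hat g(x)-g(x)\|_*\le\|x\|_*/\ell$.*

So the estimates are barely consistent in norm, but accurate in each direction of bounded gain. The bounds extend to other norms of $u$ and $x$ by homogeneity. We invoke them polynomially often, so all instances hold together w.h.p.

### 3.2 Fixing a Rotation and a Date

Let $\mu=(2C)^{-2}$ and $c_0=(nC)^{-\nu}$. From the first block compute
$$\hat W=\sqrt\mu\sum_{l=0}^{\ell}\binom{-1/2}{l}(\mu\hat\Gamma-I)^l,$$
and write $\hat S(x)=\hat W\hat M(x)\hat W$. Starting filters are obtained in three steps.

(a) On $\nu$ new blocks, compute $\hat S_0=\sum_{i=1}^n\hat S(e_{(i,0)})$. Let $\mathcal V$ be spanned by the eigenvectors whose eigenvalues have modulus at least $c_0$.

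(b) On $\nu$ further blocks, compute $\hat S(\hat Wv)$ for each $v$ in a minimal $1/\ell$-net of the unit sphere of $\mathcal V$. Call an eigenvalue *isolated* if it is simple and at distance at least $c_0$ from zero and from all other eigenvalues. For each isolated eigenvalue take a unit eigenvector $\hat v$ and set $x=\hat W\hat v$.

(c) Retain $x$ if $|(\hat\Gamma x)_0|\ge c_0$ and $\sum_{s<0}|(\hat\Gamma x)_s|^2<c_0^2$. Among the retained filters keep a maximal family whose vectors $\hat v$ have pairwise inner products of modulus at most $1/2$.

**Lemma 2.** *W.h.p., each filter kept satisfies $\|K^*x\mp e_{(j,0)}\|_2=O(1/\ell)$ for one choice of sign and a shock $j$ with $|\kappa_j|\ge c_0/3$. Different filters belong to different shocks, and every detectable shock occurs.*

*Proof.* Write $\approx$ for equality up to $O(1/\ell)$ in the operator norm or in $\|\cdot\|_2$. For large $T$,
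$$\|I-\mu\Gamma\|\le1-\mu^2,\qquad \|I-\mu\hat\Gamma\|\le1-\mu^2/2. \tag{3}$$
Hence $\hat W\approx\Gamma^{-1/2}$. The operator $U=\Gamma^{-1/2}K$ is orthogonal, so the vectors $u_\omega=Ue_\omega$ form an orthonormal basis. For $\|x\|_2=O(1)$, Lemma 1 and (2) give
$$\hat S(x)\approx\sum_\omega\kappa_\omega(K^*x)_\omega^{\nu-2}\,u_\omega u_\omega'. \tag{4}$$

In step (a), therefore, $\hat S_0\approx\sum_\omega\lambda_\omega u_\omega u_\omega'$ with $\sum_\omega|\lambda_\omega|=O(1)$. Weyl's inequality for singular values shows that $\dim\mathcal V=O(1)$, so the net has $\ell^{O(1)}$ points. For a detectable shock,
$$|\lambda_{(j,0)}|=|\kappa_j|\sum_iB_{ij}^{\nu-2}\ge2c_0 .$$
Moreover $(\hat S_0-\lambda_{(j,0)}I)u_{(j,0)}\approx0$, while $\hat S_0-\lambda_{(j,0)}I$ is bounded below by $c_0$ on the invariant subspace $\mathcal V^\perp$. Thus some point of the net satisfies $v\approx u_{(j,0)}$.

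In step (b) we have $K^*\hat Wv\approx U^*v$. Take an isolated eigenvalue and the circle of radius $c_0/2$ around it. On this circle, the resolvents of the two sides of (4) are bounded and differ by $O(1/\ell)$. The corresponding spectral projections therefore differ by $O(1/\ell)$ and both have rank one. The right side of (4) is diagonal, so $\hat v\approx\pm u_\omega$ for some $\omega$. Its eigenvalue has modulus at least $c_0/2$, which gives $|\kappa_\omega|\ge c_0/3$.

Conversely, if $j$ is detectable and $v\approx u_{(j,0)}$, then $\hat S(\hat Wv)\approx\kappa_ju_{(j,0)}u_{(j,0)}'$. This operator has an isolated eigenvalue with $\hat v\approx\pm u_{(j,0)}$.

In step (c), $K^*x\approx\pm e_\omega$ and $\hat\Gamma x\approx\pm Ke_\omega$. For $\omega=(j,s)$, the sequence $Ke_\omega$ vanishes before date $s$, and its entry at date $s$ has length at least $1/C\ge2c_0$. So $x$ is retained exactly when $s=0$. By orthonormality, the final selection leaves one filter per shock. ∎

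### 3.3 Spreading the Error

Scale each starting filter to $\|x\|_2=1$. One *round* computes $\hat g=\hat g(x)$ on $\nu$ new blocks, and then
$$\tilde x_0=0,\qquad \tilde x_l=\tilde x_{l-1}-\mu(\hat\Gamma_l\tilde x_{l-1}-\hat g),\quad l=1,\dots,\ell,$$
where each $\hat\Gamma_l$ comes from a new block. The round replaces $x$ by $\tilde x_\ell/\|\tilde x_\ell\|_2$. We carry out $\ell$ rounds, using the same blocks for all filters.

Starting filters have radius at most $(4\ell+2)Q$, and a round adds at most $\ell Q$. All radii thus stay below $L-Q$. The whole procedure uses $O(\ell^2)$ blocks, that is, $O(T/\ell)$ observations.

**Lemma 3.** *Let $\phi=K^*x$ at the start of a round. W.h.p., $K^*\tilde x_\ell=\kappa\phi^{\nu-1}+\Delta$, where*
$$\|\Delta\|_2=O(1/\ell),\qquad\|\Delta\|_*=O(\|x\|_*/\ell),\qquad\|\Delta\|_\infty=O(\delta).$$

*Proof.* Put $G=I-\mu\Gamma$. The recursion can be written as
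$$\tilde x_l-\Gamma^{-1}\hat g=G(\tilde x_{l-1}-\Gamma^{-1}\hat g)-\mu(\hat\Gamma_l-\Gamma)\tilde x_{l-1}.$$
Since $K^*\Gamma^{-1}=K^{-1}$, it follows that
$$\Delta=K^{-1}(\hat g-g(x))-K^*G^\ell\Gamma^{-1}\hat g-\mu\sum_{l=1}^\ell K^*G^{\ell-l}(\hat\Gamma_l-\Gamma)\tilde x_{l-1}. \tag{5}$$

We have $\|g(x)\|_*\le2C\|\kappa\phi^{\nu-1}\|_1=O(1)$. By Lemma 1 and (3), $\hat g$ and all $\tilde x_l$ have Euclidean norm $O(1)$ and gain $O(\|x\|_*)$. Also, $\|G^\ell\|$ is smaller than any fixed negative power of $T$. All operators in (5) are convolutions, so the first two bounds follow by summing a geometric series.

Coordinate $\omega$ of the first term in (5) is $\langle(K^*)^{-1}e_\omega,\hat g-g(x)\rangle$, and $(K^*)^{-1}e_\omega$ has gain at most $2C$. Coordinate $\omega$ of summand $l$ is
$$\langle G^{\ell-l}Ke_\omega,(\hat\Gamma_l-\Gamma)\tilde x_{l-1}\rangle .$$
Here $G^{\ell-l}Ke_\omega$ is deterministic with gain at most $2C(1-\mu^2)^{\ell-l}$, and $\tilde x_{l-1}$ depends only on earlier blocks. Part 1 of Lemma 1 gives $\Delta_\omega=O(\delta)$. A union bound finishes the proof, because $\Delta=K^*\tilde x_\ell-\kappa\phi^{\nu-1}$ has radius at most $L$. ∎

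Call a filter *clean for shock $j$* if, for some scalar $\varphi\neq0$,
$$K^*x=\varphi\,(e_{(j,0)}+\rho),\qquad\rho_{(j,0)}=0,\qquad\|\rho\|_*\le\ell^{-1/2},\qquad\|\rho\|_\infty\le T^{-1/3}. \tag{6}$$

**Theorem 1.** *W.h.p., the final filters are clean for pairwise different shocks, and these include all detectable shocks.*

*Proof.* Follow the filter that Lemma 2 assigns to shock $j$, and write its loadings as $\varphi(e_{(j,0)}+\rho)$ with $\rho_{(j,0)}=0$. While $\|\rho\|_2\le1$, the normalization $\|x\|_2=1$ keeps $|\varphi|$ bounded away from zero and infinity. Coordinate $(j,0)$ of $\kappa\phi^{\nu-1}$ is then bounded away from zero. The other coordinates have absolute sum $O(\|\rho\|_2^3)$ and maximum $O(\|\rho\|_\infty^3)$.

By Lemma 3, the error $\rho^+$ after a round satisfies, with a constant $C_1$ that does not depend on the round,
$$\|\rho^+\|_2\le C_1\big(\|\rho\|_2^3+1/\ell\big),\qquad\|\rho^+\|_\infty\le C_1\big(\|\rho\|_\infty^3+\delta\big),$$
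$$\|\rho^+\|_*\le C_1\big(\|\rho\|_2^3+(1+\|\rho\|_*)/\ell\big).$$

Initially $\|\rho\|_2=O(1/\ell)$ and $\|\rho\|_*=O(\sqrt L)$. The first inequality preserves $\|\rho\|_2=O(1/\ell)$. For large $T$, the other two then halve $\|\rho\|_\infty$ and $\|\rho\|_*$ in each round, up to additive terms $O(\delta)$ and $O(1/\ell)$. After $\ell$ rounds, $\|\rho\|_\infty=O(\delta)$ and $\|\rho\|_*=O(1/\ell)$. This implies (6). ∎

## 4 Parameter Estimation

Let $\mathcal T$ consist of the dates $t\le T-L$ that lie more than $L+Q$ periods after the last block. Then $|\mathcal T|/T\to1$. We write $\operatorname{avg}$ for averages over $\mathcal T$. We first show that a clean filter is asymptotically as good as the shock itself, and then state the main theorem.

### 4.1 Sample Cumulants under a High-Level Condition

The Appell polynomials of a random variable $X$ are defined by the formal identity
$$\sum_{l\ge0}\mathcal A_l(v)\,\theta^l/l!=e^{\theta v}/\mathbb Ee^{\theta X}.$$
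Differentiating the joint cumulant generating function shows that $\mathbb E[\mathcal A_l(X)\xi]$ is the joint cumulant of $\xi$ and $l$ copies of $X$. Let $\psi_j$ be the Appell polynomial of degree $\nu-1$ of $\varepsilon_{j,t}$. For $\nu=4$ it is $\psi_j(v)=v^3-3v-\mathbb E\varepsilon_{j,t}^3$.

Given a filter $x$, put $\eta_t=x[y]_t$. Let $w_t$ be the Appell polynomial of degree $\nu-1$ of the empirical distribution of $(\eta_t)_{t\in\mathcal T}$, evaluated at $\eta_t$. Then
$$\hat c(\xi)=\operatorname{avg}(w_t\xi_t)$$
is the sample joint cumulant of $\xi_t$ and $\nu-1$ copies of $\eta_t$.

**Lemma 4.** *Let $x$ be deterministic, clean for shock $j$, and scaled so that $\varphi=1$. Let $\xi_t=\beta[\varepsilon]_t$, where $\beta$ has finite radius and $\|\beta\|_*=O(1)$. Then $\hat c(\xi)-\kappa_j\beta_{(j,0)}$ is $O_P(T^{-1/2})$, and it is $O(\delta)$ w.h.p. If $\beta_{(j,0)}=0$, then*
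$$\hat c(\xi)=\operatorname{avg}\big(\psi_j(\varepsilon_{j,t})\xi_t\big)+o_P(T^{-1/2}).$$

*Proof.* The population cumulant equals $\kappa_j\beta_{(j,0)}+\sum_\omega\kappa_\omega\rho_\omega^{\nu-1}\beta_\omega$. By (6) and the Cauchy–Schwarz inequality, the sum is
$$O\big(\|\rho\|_\infty^2\|\rho\|_2\|\beta\|_2\big)=O(T^{-2/3}). \tag{7}$$

The sample cumulant is a fixed polynomial in the moments $\operatorname{avg}(\eta_t^l)$ and $\operatorname{avg}(\eta_t^l\xi_t)$, $l<\nu$. By Lemma A2(a), each differs from its bounded mean by $O_P(T^{-1/2})$, and by $O(\delta)$ w.h.p. This proves the first claim.

Now replace $\eta_t=\varepsilon_{j,t}+\rho[\varepsilon]_t$ by $\varepsilon_{j,t}$. The change in each moment is a sum of averages of products that contain a factor $\rho[\varepsilon]_t$. Since $\|\rho\|_*\to0$, the means change by $o(1)$. By Lemma A2(a), the deviations from the means change by $o_P(T^{-1/2})$. A first-order expansion of the polynomial, together with (7), shows that $\hat c(\xi)$ changes by $o_P(T^{-1/2})$.

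Finally, the coefficients of the empirical Appell polynomial of $\varepsilon_{j,t}$ differ from those of $\psi_j$ by $O_P(T^{-1/2})$. If $\beta_{(j,0)}=0$, then $\xi_t$ is centered and independent of $\varepsilon_{j,t}$. These differences then multiply averages $\operatorname{avg}(\varepsilon_{j,t}^l\xi_t)=O_P(T^{-1/2})$ and are negligible. ∎

### 4.2 Asymptotic Normality of the Impulse Responses

For each filter from Section 3 define
$$\hat\Theta_h=\frac{\operatorname{avg}(w_t\,y_{t+h})}{\operatorname{avg}(w_t\,y_{i,t})},\qquad0\le h\le Q,$$
and $\hat\Theta_h=0$ for $h>Q$. This is the local projection of $y_{t+h}$ on $y_{i,t}$ with instrument $w_t$ and no lagged controls. It does not depend on $p$ or $q$. As usual, the shocks are obtained in arbitrary order.

**Theorem 2.** *The following hold uniformly over all models that satisfy Assumptions 1 and 2 and have $p,q\le T/(\log T)^A$. Let shock $j$ be detectable and compute $\hat\Theta_h$ from its filter.*

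1. *W.h.p., $\sup_{h\ge0}|\hat\Theta_h-\Theta_h|=O\big((\log T)^{2A_0}T^{-1/2}\big)$.*

2. *Fix $H$ and put*
$$V_t=\frac{\psi_j(\varepsilon_{j,t})}{\kappa_jB_{ij}}\,\big(y_{t+h}-\Theta_hy_{i,t}\big)_{0\le h\le H},\qquad\Omega=\sum_{|l|\le H}\mathbb EV_tV_{t+l}' .$$
*The bounded Lipschitz distance between the distribution of $\sqrt T(\hat\Theta_h-\Theta_h)_{0\le h\le H}$ and $\mathcal N(0,\Omega)$ tends to zero. The matrix $\Omega$ is bounded. It is consistently estimated by the same sum of sample autocovariances of*
$$\hat V_t=w_t\big(y_{t+h}-\hat\Theta_hy_{i,t}\big)_{0\le h\le H}\big/\operatorname{avg}(w_ty_{i,t}).$$
*These statements also hold jointly for several detectable shocks, with the $V_t$ stacked.*

3. *Suppose that all shocks are detectable, and let $X(z)$ have the rows $\sum_sx_s'z^{-s}$, one for each filter. W.h.p., the number of zeros of $\det b(z)$ inside the unit circle equals minus the winding number of $\det X(z)$ along that circle.*

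*Proof.* Condition on the blocks of Section 3. By Theorem 1 we may assume that the filters are clean. The estimator is invariant to their scale, so we take $\varphi=1$.

For $h\le Q$, each coordinate of $\xi_{h,t}=\bar y_{t+h}-\Theta_h\bar y_{i,t}$ has loadings of bounded gain and does not load on $\varepsilon_{j,t}$. We have
$$\hat\Theta_h-\Theta_h=\hat c(\xi_h)/\hat c(y_i).$$
By Lemma 4, w.h.p. the denominator is $\kappa_jB_{ij}+O(\delta)$ and all $Q+1$ numerators are $O(\delta)$. Lemma A1 covers $h>Q$. This proves part 1.

Lemma 4 also gives
$$\sqrt T(\hat\Theta_h-\Theta_h)_{0\le h\le H}=T^{-1/2}\sum_{t\in\mathcal T}V_t+o_P(1),$$
where we may form $V_t$ from $\bar y$. This sequence is centered and $(Q+H)$-dependent. For $l>H$, the centered factor $\psi_j(\varepsilon_{j,t+l})$ is independent of all other factors in $V_tV_{t+l}'$. Hence the autocovariances vanish beyond lag $H$.

Divide $\mathcal T$ into stretches of length $\lceil\sqrt{QT}\rceil$, separated by gaps of length $Q+H$. The gaps and an incomplete last stretch contribute variance $O(\sqrt{QT})=o(T)$. The normalized sums over the stretches are independent, and their number tends to infinity. They have covariance $\Omega+o(1)$ and, by Lemma A2(a), bounded fourth moments. Lyapunov's theorem applies along every sequence of models for which $\Omega$ converges. Since $\Omega$ is bounded, the normal approximation is uniform.

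We have $\|\eta_t-\varepsilon_{j,t}\|_{L^r}\to0$ for each fixed $r$, and the coefficients defining $w_t$ approach those of $\psi_j$ in probability. Thus $\operatorname{avg}|\hat V_t-V_t|^2=o_P(1)$. The sample autocovariances of $V_t$ have variance $O(Q/T)=o(1)$. This proves part 2, and the argument is unchanged when several shocks are stacked.

For part 3, order the filters by shock. By (6), $X(z)k(z)=I_n+o(1)$ uniformly on the unit circle. The winding numbers of $\det X$ and $\det k$ therefore sum to zero. Since $\det a$ has no zero in the closed disc, the argument principle identifies the winding number of $\det k$ with the number of zeros of $\det b$. ∎

## 5 Application to Identifying Restrictions

Let $n\ge2$ and consider the hypothesis that some shock has no immediate effect on the first variable:
$$\mathrm H_0:\ d(P)=0,\qquad\text{where } d(P)=\min_j|B_{1j}| .$$
It does not depend on how the shocks are labeled. Every recursive scheme that does not order this variable last implies it.

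### 5.1 Orders below the Sample Size

For each filter compute the $t$-ratio
$$\sqrt T\operatorname{avg}(w_ty_{1,t})\big/\{\operatorname{avg}(w_t^2y_{1,t}^2)\}^{1/2}.$$
Reject $\mathrm H_0$ if all ratios exceed the two-sided normal critical value of level $\alpha$ in modulus.

**Corollary 1.** *Over the models of Theorem 2 in which all shocks are detectable, this test has asymptotic size at most $\alpha$. Its power tends to one whenever $\sqrt T\,d(P)\to\infty$.*

*Proof.* Suppose that $B_{1j}=0$. By Lemma 4 and the proof of Theorem 2, the numerator for shock $j$ is asymptotically normal with variance $\mathbb E\psi_j(\varepsilon_{j,t})^2\,\mathbb Ey_{1,t}^2$, which the squared denominator estimates consistently. This variance is at least $C^{-4}$, because $\mathbb E[\psi_j(\varepsilon_{j,t})\varepsilon_{j,t}]=\kappa_j$. That ratio is therefore asymptotically standard normal.

In general, the numerator for shock $j$ is $\sqrt T\kappa_jB_{1j}+O_P(1)$ and the denominator is $O_P(1)$. This gives the power statement. ∎

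### 5.2 Orders Equal to the Sample Size

In the lower bounds, $C$ is at least a constant depending on $n$ and $\nu$. We give the examples for $n=2$. For larger $n$, append the variables $y_{l,t}=\varepsilon_{l,t}$, $l\ge3$, and add their sum to $y_{1,t}$.

**Theorem 3.** *The set $\mathcal P(T)$ contains invertible models $P_0$ and $P_1$ with Laplace shocks, $d(P_0)=0$ and $d(P_1)=1/4$, under which $(y_1,\dots,y_T)$ has the same distribution. Hence no test of $\mathrm H_0$ on $\mathcal P(T)$ has power above its size at $P_1$. The set also contains an invertible and a non-invertible model with the same sample distribution.*

*Proof.* Let all shocks be standardized Laplace variables and take the transfer functions
$$\begin{pmatrix}1&z^T/4\\0&1+z^T/2\end{pmatrix},\qquad\begin{pmatrix}1&1/4\\z^T&1/2\end{pmatrix}.$$
Their determinants $1+z^T/2$ and $1/2-z^T/4$ have modulus at least $1/4$ on the closed disc. Both models are thus invertible and satisfy Assumption 2.

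In both, $y_t$ is the sum of three independent Laplace variables multiplied by $(1,0)'$, $(0,1)'$ and $(1/4,1/2)'$. No shock enters two of the observations $y_1,\dots,y_T$, so the sample distributions agree. For the last claim, compare $(1+z^T/2)I_n$ with $(1/2+z^T)I_n$. ∎

### 5.3 Unrestricted Orders

Theorem 3 leaves a weaker goal open: correct size for all orders, with power against models of low order.

For Gaussian shocks, inference of this kind fails even if the model is known to be recursive. Consider the invertible transfer functions
$$\begin{pmatrix}1+z^T/2&0\\\theta(1-2z^T)&\sqrt{1-5\theta^2}\end{pmatrix},\qquad|\theta|\le1/3 .$$
They have $B_{21}=\theta$. For every $\theta$, however, the sample is Gaussian white noise with covariance $\operatorname{diag}(5/4,1)$.

Non-Gaussianity changes this. Let $\nu=4$ and let $\mathcal P_+$ consist of the models of all finite orders that satisfy Assumptions 1 and 2 and have $\kappa_j\ge1/C$ for every $j$.

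**Theorem 4.**

1. *For each $\alpha\in(0,1)$ there is a confidence set $\mathcal C_T\subset\mathcal P_+$ that contains the true model with probability at least $1-\alpha$, for every model in $\mathcal P_+$ and every $T\ge2$. Fix $N_0$ and $H$. If the data come from an invertible $P^\circ\in\mathcal P_+\cap\mathcal P(N_0)$, then*
$$\sup_{P\in\mathcal C_T}\ \min_{\pi,\sigma}\ \max_{j,\,h\le H}\big|k_{h,j}-\sigma_jk^\circ_{h,\pi(j)}\big|=O_P(T^{-1/4}),$$
*where $\pi$ ranges over permutations and $|\sigma_j|\ge1/(nC^2)$. The test that rejects when no model in $\mathcal C_T$ satisfies $\mathrm H_0$ has size at most $\alpha$. Its power at such $P^\circ$ tends to one if $T^{1/4}d(P^\circ)\to\infty$.*

2. *For every positive sequence $\theta_T=o(T^{-1/4})$ there are models in $\mathcal P_+\cap\mathcal P(0)$ with $d(P)\ge\theta_T$ at which the power of every test of $\mathrm H_0$ exceeds its size over $\mathcal P_+$ by at most $o(1)$.*

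*Proof of part 1.* For $s\ge0$, let $\mathfrak m_s(P)$ list the second and fourth moments of $(y_t,\dots,y_{t+s})$. It has $O((s+1)^4)$ entries. For $s\le T/2$, let $\hat{\mathfrak m}_s$ be the sample version over $1\le t\le T/2$. By Lemma A2(a), applied to the untruncated model, each entry has variance $O(1/T)$ whatever the orders. Define
$$\mathcal C_T=\big\{P\in\mathcal P_+:\ \|\hat{\mathfrak m}_s-\mathfrak m_s(P)\|_\infty<c_\alpha(s+1)^3T^{-1/2}\ \text{ for all }s\le T/2\big\}.$$
Chebyshev's inequality bounds the probability of non-coverage by a constant times $c_\alpha^{-2}\sum_s(s+1)^{-2}$. We choose $c_\alpha$ so that this is at most $\alpha$.

Apply the same bound to $P^\circ$ with a larger constant. On an event of probability arbitrarily close to one, all $P\in\mathcal C_T$ then satisfy
$$\|\mathfrak m_s(P)-\mathfrak m_s(P^\circ)\|_\infty=O\big((s+1)^3T^{-1/2}\big).$$
This holds for $s>T/2$ as well, because the moments are bounded.

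Let $\eta_t=k^\circ(z)^{-1}y_t$. By Lemma A1, this filter is causal with geometrically decaying coefficients. The second and fourth moments of $(\eta_0,\dots,\eta_H)$ under $P$ and $P^\circ$ therefore differ by $O(T^{-1/2})$, and so do its fourth cumulants.

Under $P^\circ$, the coordinates of $(\eta_t)$ are independent. Under $P$, we have $\eta_t=F(z)\varepsilon_t$ with $F=(k^\circ)^{-1}k=\sum_{s\ge0}F_sz^s$. For $(l,h)\ne(i,0)$ and $0\le h\le H$, the joint cumulant of $\eta_{i,0},\eta_{i,0},\eta_{l,h},\eta_{l,h}$ under $P$ is thus
$$\sum_j\kappa_j\sum_{s\ge0}F_{s,ij}^2\,F_{s+h,lj}^2=O(T^{-1/2}).$$
All terms are non-negative. Keeping only $s=0$ yields $|F_{0,ij}F_{h,lj}|=O(T^{-1/4})$.

The singular values of $F_0=(B^\circ)^{-1}B$ lie in $[C^{-2},C^2]$. So column $j$ has an entry $\sigma_j$, in some row $\pi(j)$, with $|\sigma_j|\ge1/(nC^2)$. All other entries in column $j$ of $F_0,\dots,F_H$ are then $O(T^{-1/4})$. For large $T$, the bound on the singular values forces $\pi$ to be a permutation. The stated rate follows from $k=k^\circ F$.

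If some $P\in\mathcal C_T$ satisfies $\mathrm H_0$, this rate gives $d(P^\circ)=O(T^{-1/4})$. The statements about the test follow. ∎

*Proof of part 2.* Let $\theta=\theta_T$ and $c(z)=(1+z^T/2)^2$. With Laplace shocks, consider
$$y_{1,t}=c(z)\varepsilon_{1,t}+\theta\big(2z^T+z^{2T}/4\big)\varepsilon_{2,t},\qquad y_{2,t}=c(z)\varepsilon_{2,t}.$$
This model is invertible, lies in $\mathcal P_+$ and satisfies $\mathrm H_0$. Its $T$ observations are independent, and
$$y_{1,t}-\theta y_{2,t}=c(z)\varepsilon_{1,t}-\theta E_t,\qquad E_t=\varepsilon_{2,t}-\varepsilon_{2,t-T}.$$

Let $f$ be the density of $c(z)\varepsilon_{1,t}$. Under the alternative, let $y_{1,t}-\theta y_{2,t}$ and $y_{2,t}$ be independent i.i.d. sequences with density $f$. This is a model in $\mathcal P_+\cap\mathcal P(0)$ with $d(P)\ge\theta$.

The density $f$ is a convolution of three Laplace densities, two of which satisfy $|f_l'|\le\sqrt2f_l$ almost everywhere. Hence $|f'|\le\sqrt2f$ and $|f''|\le2f$. It follows that $|f''(v+u)|\le2e^{\sqrt2|u|}f(v)$.

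Under the null model, $E_t$ is symmetric given $y_{2,t}$, because $\varepsilon_{2,t}$ and $\varepsilon_{2,t-T}$ enter $y_{2,t}$ with equal coefficients. The likelihood ratio of one observation is $\mathbb E[f(v+\theta E_t)\mid y_{2,t}]/f(v)$, evaluated at $v=y_{1,t}-\theta y_{2,t}$. Its linear Taylor term vanishes by symmetry. It therefore differs from one by at most
$$\theta^2\,\mathbb E\big[E_t^2e^{\sqrt2\theta|E_t|}\mid y_{2,t}\big].$$

By Jensen's inequality, the chi-square divergence of one observation is $O(\theta^4)$ for small $\theta$. For the whole sample it is $(1+O(\theta^4))^T-1\to0$. The total variation distance tends to zero as well. ∎

## 6 Conclusion

Independent non-Gaussian shocks permit root-$T$ inference on structural impulse responses with almost no knowledge of the lag orders and none of the location of the moving average roots. Up to a logarithmic factor, it is necessary and sufficient that the orders be smaller than the sample size. Without any bound on them, leptokurtic shocks still permit valid tests, at the rate $T^{-1/4}$.

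The results have limits. The exponent $A$ is large and has not been optimized, so the estimator is not tuned for samples of macroeconomic length. We do not claim that its asymptotic variance is minimal. Polynomial tails, roots on the unit circle, and orders between $T/(\log T)^A$ and $T$ are not covered by Theorem 2.

## Appendix

### A.1 Decay of the Transfer Function

**Lemma A1.** *There are positive constants $c$ and $C_2$, depending only on $C$, such that $\|k_h\|\le C_2e^{-ch/N}$ on $\mathcal P(N)$ for every $N\ge1$. For invertible models, the same bound holds for the power series coefficients of $k(z)^{-1}$.*

*Proof.* The polynomials $a$ and $ak=bB$ have degree at most $N$ and are bounded by $C$ and $C^2$ on the unit circle. By Bernstein's inequality and the maximum principle, the derivative of $a$ has norm at most $NC|z|^{N-1}$ for $|z|\ge1$, and $\|b(z)B\|\le C^2|z|^N$ there.

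For $1\le|z|\le1+1/(6C^2N)$ it follows that $\|a(z)-a(z/|z|)\|\le1/(2C)$, and hence $\|a(z)^{-1}\|\le2C$. So $k$ is analytic on the disc of that radius and bounded by $2eC^3$ on its boundary. Cauchy's estimate gives the claim.

For $k^{-1}=(bB)^{-1}a$, exchange the two polynomials and use $\|(bB)^{-1}\|\le C^2$ on the circle. ∎

### A.2 Averages of Products of Linear Processes

We use the martingale inequality of Ricard and Xu (2016). For complex matrix-valued martingale differences $X_l$, $r\ge2$, and the Schatten norm $\|\cdot\|_{S_r}$,
$$\Big(\mathbb E\Big\|\sum_lX_l\Big\|_{S_r}^r\Big)^{2/r}\le(r-1)\sum_l\big(\mathbb E\|X_l\|_{S_r}^r\big)^{2/r}. \tag{8}$$
This includes scalar martingales.

Let $\zeta_{j,t}$ be independent centered complex variables whose distribution does not depend on $t$, with $\|\zeta_{j,t}\|_{L^r}\le\nu Cr$ for all $r\ge2$. By (8),
$$\|\phi[\zeta]_t\|_{L^r}=O\big(r^{3/2}\|\phi\|_2\big). \tag{9}$$

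**Lemma A2.** *Let $\phi^1,\dots,\phi^J\in\mathcal H$ be absolutely summable, where $J\le\nu$. For any $m\ge1$, let $Y$ be $\sum_{t=1}^m\prod_{l=1}^J\phi^l[\zeta]_t$ minus its mean. There is a constant $C_3=C_3(\nu,C)$ such that, for $r\ge2$:*

*(a) $\|Y\|_{L^r}\le C_3\,r^{3\nu/2}\sqrt m\,\prod_l\|\phi^l\|_*$.*

*(b) If $\mathbb E\zeta_{j,t}^l=0$ for $1\le l<J$, then $\|Y\|_{L^r}\le C_3\,r^{3\nu/2}\sqrt m\,\|\phi^1\|_*\prod_{l\ge2}\|\phi^l\|_2$.*

*Proof.* Put $X_l=\phi^l[\zeta]_t$. For $I\subset\{1,\dots,J\}$, the Wick product ${:}X_I{:}$ is the coefficient of $\prod_{l\in I}\theta_l$ in the formal series $\exp(\sum\theta_lX_l)/\mathbb E\exp(\sum\theta_lX_l)$; see Avram and Taqqu (1987). Multiplying by the denominator gives
$$\prod_lX_l-\mathbb E\prod_lX_l=\sum_{I\ne\emptyset}{:}X_I{:}\ \mathbb E\prod_{l\notin I}X_l .$$
By (9) and Hölder's inequality, the last expectation is $O(\prod_{l\notin I}\|\phi^l\|_2)$. In case (b) it vanishes unless $I=\{1,\dots,J\}$. It therefore suffices to bound $\sum_t{:}X_I{:}$ using the gain of any one chosen factor in $I$ and the Euclidean norms of the others.

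Wick products are multilinear and factor over independent variables. Thus $\sum_t{:}X_I{:}$ is a sum, over the partitions $\{I_1,\dots,I_v\}$ of $I$, of the forms
$$\sum_{\omega_1,\dots,\omega_v\ \text{distinct}}\gamma(\omega_1,\dots,\omega_v)\prod_{u=1}^v\mathcal A_{|I_u|}(\zeta_{\omega_u}),\qquad \gamma(\omega_1,\dots,\omega_v)=\sum_{t=1}^m\prod_{u=1}^v\chi^u_{\omega_u-t}.$$
Here $\chi^u=\prod_{l\in I_u}\phi^l$, and $\omega-t$ shifts the date of $\omega$. The Appell polynomials $\mathcal A_l(\zeta_\omega)$, $l\ge1$, are centered with $L^r$ norm $O(r^l)$.

Enumerate the indices and split each form according to the relative order of $\omega_1,\dots,\omega_v$. Apply (8) to the largest index, then to the next, and so on. By independence, the $L^r$ norm of the form is $O(r^{3\nu/2}\|\gamma\|_2)$.

Let $G^u$ be the $m\times m$ Gram matrix of the shifts of $\chi^u$. It is positive semidefinite, with diagonal entries $\|\chi^u\|_2^2$ and norm at most $\|\chi^u\|_*^2$. Schur's inequality for entrywise products of positive semidefinite matrices, $\|G\circ\tilde G\|\le\|G\|\max_t\tilde G_{tt}$, gives
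$$\|\gamma\|_2^2\le\sum_{t,s}\prod_uG^u_{ts}\le m\,\|\chi^1\|_*^2\prod_{u\ge2}\|\chi^u\|_2^2 .$$
Number the sets so that $I_1$ contains the chosen factor. If $I_u$ is a singleton, $\chi^u$ is one of the $\phi^l$. Otherwise $\|\chi^u\|_2\le\|\chi^u\|_*\le\|\chi^u\|_1\le\prod_{l\in I_u}\|\phi^l\|_2$. Both claims follow. ∎

### A.3 Proof of Lemma 1

Write $X\prec c_T$ if $|X|\le\ell^{A_1}c_T$ w.h.p., for some $A_1$ depending only on $\nu$. By Markov's inequality, this follows from a bound of the same form on $\|X\|_{L^\ell}$.

We show that the errors in part 1 are $\prec m^{-1/2}$, and that those in part 2 are $\prec\sqrt{L/m}$, with the extra factor $\|x\|_*$ in the last. The argument uses only $L\le m$. Choosing $A_0$ large enough then proves the lemma, since $\delta\sqrt L\le1/\ell$.

By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $O(L)$ is at most twice its maximum on a suitable grid of $O(L)$ points. We use this without further comment.

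*The covariance operator.* The number $\langle u,(\hat\Gamma-\Gamma)x\rangle$ is a linear combination of the errors in the sample autocovariances, with coefficient matrices $c_s=\sum_tu_{t+s}x_t'$. By Parseval's identity, their squared entries sum to at most $\|u\|_*^2\|x\|_2^2\le1$.

Separate the lags $s\ge0$ from the lags $s<0$. This yields $2n$ centered averages of products $\bar y_{i,t}\,v[\bar y]_t$ with $\|v\|_2\le1$. The loadings of $\bar y_{i,t}$ have gain at most $2C$, so Lemma A2(b) with $J=2$ gives the bound $m^{-1/2}$.

At a fixed frequency, the real and imaginary parts of the entries of the symbol of $\hat\Gamma-\Gamma$ are combinations of the same kind, with coefficients of Euclidean norm $O(\sqrt Q)$. Hence $\|\hat\Gamma-\Gamma\|\prec\sqrt{L/m}$.

*The cumulant vector.* The series $Z$ is obtained by applying $K$ to the complex shocks $\zeta=\sum_l\exp(2\pi\sqrt{-1}\,l/\nu)\varepsilon^{(l)}$, where the $\varepsilon^{(l)}$ are independent copies. Summing powers of the roots of unity shows that the cumulants of $\zeta_{j,t}$ of orders $1,\dots,\nu-1$ vanish, while that of order $\nu$ is $\nu\kappa_j$. Thus $\mathbb E\zeta_{j,t}^l=0$ for $1\le l<\nu$ and $\mathbb E\zeta_{j,t}^\nu=\nu\kappa_j$.

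Both $g(x)$ and $M(x)$ are supported on the dates included in $\mathbf Z_t$. Consequently $\hat g(x)$ and $\hat M(x)$ are unbiased, and Lemma A2(b) applies with $J=\nu$.

Restricting $u$ to the dates in $\mathbf Z_t$ multiplies its gain by at most the Lebesgue constant $O(\log L)$. Taking the loadings of this restricted filter as the first factor gives $\langle u,\hat g(x)-g(x)\rangle\prec m^{-1/2}$. Applying this to $O(L)$ unit vectors bounds the Euclidean norm.

For the gain, let $u$ be a sine or cosine wave in one variable, restricted to the same dates, so that $\|u\|_2=O(\sqrt L)$. Taking $K^*x$ as the first factor gives $\|\hat g(x)-g(x)\|_*\prec\|x\|_*\sqrt{L/m}$.

*The cumulant matrix.* Divide the $m$ dates into consecutive groups of length $3L$, the last possibly shorter. Let $X_l$ be the sum of $x[Z]_t^{\nu-2}\mathbf Z_t\mathbf Z_t'$ over group $l$. The $X_l$ with even $l$ are independent, and so are those with odd $l$.

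The matrix whose columns are the $\mathbf Z_t$ of one group is a block Hankel matrix formed from $O(L)$ consecutive values $Z_s$. Its norm is at most the supremum of its symbol. Hence
$$\|X_l\|\le\max_t|x[Z]_t|^{\nu-2}\ \sup_{|z|=1}\Big|\sum_sZ_sz^s\Big|^2 .$$
For $r\ge\ell$, taking a maximum over $O(L)$ variables increases a common $L^r$ bound by only a constant factor. By (9) and Hölder's inequality, the $L^\ell$ norm of $\|X_l\|$ is at most $L$ times a power of $\ell$ depending only on $\nu$.

In dimension $O(L)$, the Schatten norm of order $\ell$ is within a constant factor of the operator norm. Apply (8) with $r=\ell$ to the centered even and odd groups separately. There are $O(m/L)$ of each, so
$$\|\hat M(x)-M(x)\|\prec m^{-1}L\sqrt{m/L}=\sqrt{L/m}. \qquad∎$$
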